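# A short proof of the error bound for 2-regular mappings with Lipschitzian derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Izmailov–Solodov error bound for 2-regular mappings between Banach spaces. The hypotheses are the original ones: in particular, the degenerate part of the derivative is Lipschitzian and B-differentiable along an arbitrary cone, on which a uniform 2-regularity condition holds. The proof consists of one estimate for a derivative and one descent step from a point supplied by Ekeland's principle. When the cone is the whole space, a variant of the argument shows that the Lipschitz hypothesis can be dropped.

**Key words.** error bound – 2-regularity – B-differentiability – Ekeland's variational principle

## 1. Error bounds at irregular points

Let $F$ be a smooth mapping between Banach spaces. If $F'(\bar x)$ is onto, the Lyusternik–Graves theorem bounds the distance from a point $x$ near $\bar x$ to the level set $F^{-1}(F(\bar x))$ by a multiple of $\|F(x)-F(\bar x)\|$. Without surjectivity this may fail, as $F(x)=x^2$ shows at $\bar x=0$. For twice differentiable mappings, Avakov [1] obtained substitute estimates under a 2-regularity condition. The related higher-order theory of Tret'yakov and others is surveyed in [2].

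Izmailov and Solodov [10, Theorem 4] proved such an estimate without second derivatives. Their theorem, restated as Theorem 2 below, is the subject of this note. They used it to describe tangent cones, to derive an error bound for complementarity problems, and to analyze penalty methods.

Their proof is the only one of the full statement known to us. It begins with two approximation lemmas, the second of which compares values of $F$ at all pairs of points in a moving ball. It then separates two classes of directions. For one class it constructs a set-valued Newton mapping, estimates Hausdorff distances between its values, and adjusts several constants and radii so that a contraction principle applies.

We do not construct a solution of the equation. Instead, we observe that a failure of the error bound produces points at which a rescaled residual is nonzero and almost stationary, while 2-regularity gives a direction of descent there. This only requires information on the derivative along one segment and at one further point. The proof is in Sect. 2. In Sect. 3 we remove the Lipschitz hypothesis when the cone is the whole space. An example shows that this covers mappings for which the two-point estimate of [10] is false.

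The ingredients are known. The use of Ekeland's principle for error bounds goes back to Ioffe [8]; see also [9]. Applying it along a sequence that violates the bound is a standard device, used for second-order conditions by Gfrerer [5]. Gfrerer's pseudo-regularity [6] is closely related to 2-regularity, and [7, Proposition 2] gives the resulting directional estimate for twice differentiable mappings in finite dimensions. Dividing the degenerate component of $F$ by $\|x-\bar x\|$ is already part of the calculations in [10]. Roubal [11] uses such a rescaling explicitly to prove covering results for $C^p$ mappings with finite-dimensional target. Our contribution is to combine these devices into a short proof under the hypotheses of [10].

We write $\mathcal L(X,Y)$ for the space of bounded linear operators. For $\Lambda\in\mathcal L(X,Y)$, put
$$
\|\Lambda^{-1}\|=\sup_{\|y\|=1}\ \inf\{\|v\| : \Lambda v=y\},\qquad \inf\emptyset=+\infty .
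$$
Apart from the mean value inequality, our only tool is the following form of Ekeland's principle [3]. Its standard proof (cf. [4]) is included for completeness.

**Theorem 1 (Ekeland).** *Let $Z$ be a closed subset of a Banach space, let $\varphi:Z\to[0,\infty)$ be continuous, and let $x\in Z$ and $\varepsilon>0$. Then some $z\in Z$ satisfies*
$$
\varphi(z)+\varepsilon\|z-x\|\le\varphi(x),\qquad 
\varphi(z)\le\varphi(w)+\varepsilon\|w-z\|\quad\forall w\in Z .
$$

*Proof.* The set $S(a)=\{w\in Z:\varphi(w)+\varepsilon\|w-a\|\le\varphi(a)\}$ is closed and contains $a$, and $b\in S(a)$ implies $S(b)\subset S(a)$. Starting from $a_0=x$, choose $a_{k+1}\in S(a_k)$ with $\varphi(a_{k+1})\le\inf_{S(a_k)}\varphi+2^{-k}$. Then $\varepsilon\|w-a_{k+1}\|\le2^{-k}$ for all $w\in S(a_{k+1})$. Hence the nested closed sets $S(a_k)$ have exactly one common point $z$. Both inequalities follow, since $z\in S(x)$ and $S(z)=\{z\}$. ∎

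## 2. 2-regularity. Proof of the error bound

The standing hypotheses of [10] are as follows.

- **(H1)** $V$ is a neighborhood of $\bar x$ in a Banach space $X$, and $Y$ is a Banach space.
- **(H2)** $F:V\to Y$ has a Fréchet derivative at each point of $V$, and $F'$ is continuous at $\bar x$.
- **(H3)** $Y=Y_1\oplus Y_2$, where $Y_1=\operatorname{im}F'(\bar x)$ and both subspaces are closed.

Let $P$ be the projector onto $Y_2$ along $Y_1$, and let $Q=I-P$. Both are bounded, by (H3).

- **(H4)** $PF':V\to\mathcal L(X,Y)$ is Lipschitzian with constant $L$.

Let $K\subset X$ be a cone, not necessarily closed or convex. Write
$$
A=F'(\bar x),\qquad B(h)=(PF')'(\bar x;h)=\lim_{t\downarrow0}\frac{PF'(\bar x+th)}{t},\qquad \Psi_2(h)=A+B(h),
$$
where we have used $PA=0$. The operator $A$ takes values in $Y_1$. When $B(h)$ exists, it takes values in $Y_2$, and $B(th)=tB(h)$ for $t\ge0$.

**Definition 1.** The mapping $PF'$ is *B-differentiable at $\bar x$ with respect to $K$* if $B(h)$ exists in $\mathcal L(X,Y)$ for every $h\in K$, and
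$$
\|PF'(\bar x+h)-B(h)\|=o(\|h\|)\qquad\text{as } h\to0,\ h\in K. \tag{1}
$$

For $\nu>0$, let $K_2^\nu=\{h\in K:\|Ah\|\le\nu,\ \|B(h)h\|\le\nu\}$. The regularity assumption, which is condition (8) of [10], reads
$$
\exists\,\nu>0:\qquad \sup\{\|\Psi_2(h)^{-1}\| : h\in K_2^\nu,\ \|h\|=1\}<\infty . \tag{2}
$$
For $K=X$ it is called *strong 2-regularity*. We fix a number $C>0$ larger than this supremum. Thus, for all unit vectors $h\in K_2^\nu$ and $y\in Y$, the equation $\Psi_2(h)v=y$ has a solution with $\|v\|\le C$.

**Theorem 2 (Izmailov and Solodov).** *Let (H1)–(H4) hold, let $PF'$ be B-differentiable at $\bar x$ with respect to a cone $K$, and assume (2). Then there are a neighborhood $U\subset V$ of $\bar x$ and a number $M>0$ such that*
$$
\operatorname{dist}\big(x,F^{-1}(F(\bar x))\big)\le M\left(\|Q(F(x)-F(\bar x))\|+\frac{\|P(F(x)-F(\bar x))\|}{\|x-\bar x\|}\right) \tag{3}
$$
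*whenever $x\in U\cap(\bar x+K)$ and $x\ne\bar x$.*

*Proof.* We may take $\bar x=0$ and $F(0)=0$. Put $D=F^{-1}(0)$, and let $Z\subset V$ be a closed ball centered at $0$.

Suppose that the assertion is false. Then there are nonzero points $x_n\in K\cap Z$, with $x_n\to0$, such that $x_n$ violates (3) with $M=n^2$. Define
$$
t_n=\|x_n\|,\qquad h_n=x_n/t_n,\qquad G_n=QF+t_n^{-1}PF .
$$
The zero set of $G_n$ is $D$, which contains $0$. Therefore
$$
n^2\|G_n(x_n)\|<\operatorname{dist}(x_n,D)\le t_n . \tag{4}
$$

For large $n$, for $\|z\|\le2t_n$ and for $s\in[0,1]$, we have
$$
G_n'(z)-A-sB(h_n)=Q\big(F'(z)-A\big)+\frac{PF'(z)-PF'(sx_n)}{t_n}+\frac{PF'(sx_n)-B(sx_n)}{t_n}.
$$
Applying (H2), (H4) and (1) to the three terms, respectively, gives
$$
\|G_n'(z)-A-sB(h_n)\|\le L\,\frac{\|z-sx_n\|}{t_n}+\delta_n , \tag{5}
$$
where $\delta_n\to0$ does not depend on $z$ or $s$. We use this estimate twice.

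First take $z=sx_n$. By (5), the function
$$
s\mapsto t_n^{-1}G_n(sx_n)-sAh_n-\tfrac12s^2B(h_n)h_n
$$
has derivative of norm at most $\delta_n$ on $[0,1]$. It vanishes at $s=0$, so the mean value inequality and (4) yield
$$
\|Ah_n+\tfrac12B(h_n)h_n\|\le\delta_n+n^{-2}.
$$
Applying $Q$ and $P$, we obtain $Ah_n\to0$ and $B(h_n)h_n\to0$. Hence $h_n\in K_2^\nu$ for large $n$.

Next let $z_n$ be given by Theorem 1 for $\varphi=\|G_n(\cdot)\|$ on $Z$, with $x=x_n$ and $\varepsilon=1/n$. By (4),
$$
\|z_n-x_n\|\le n\|G_n(x_n)\|<\operatorname{dist}(x_n,D)/n\le t_n/n . \tag{6}
$$
Thus $y_n:=G_n(z_n)\neq0$, and (5) with $s=1$ gives $\|G_n'(z_n)-\Psi_2(h_n)\|\le L/n+\delta_n$.

Fix a large $n$, so that $z_n$ is interior to $Z$ and $h_n\in K_2^\nu$. Choose $v$ with $\Psi_2(h_n)v=-y_n/\|y_n\|$ and $\|v\|\le C$. As $\tau\downarrow0$, the second inequality of Theorem 1 gives
$$
\begin{aligned}
\|y_n\|&\le\|G_n(z_n+\tau v)\|+\tau C/n\\
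&\le\|y_n\|-\tau+\tau C\,\|G_n'(z_n)-\Psi_2(h_n)\|+\tau C/n+o(\tau).
\end{aligned} \tag{7}
$$
It follows that $1\le C\big(\delta_n+(L+1)/n\big)$ for all large $n$. This is impossible, since the right-hand side tends to zero. ∎

**Remark 1.** Although indirect, the argument also gives a constant: any $M>\max\{2/\nu,\,2C,\,4C^2L\}$ works on a suitable $U$. To see this, let every $x_n$ violate (3) with this fixed $M$. The mean value step gives
$$
\|Ah_n\|+\tfrac12\|B(h_n)h_n\|\le 1/M+o(1),
$$
so again $h_n\in K_2^\nu$ for large $n$. Theorem 1 with $\varepsilon=1/(2C)$ gives $\|z_n-x_n\|<(2C/M)\operatorname{dist}(x_n,D)$, so again $z_n\notin D$. The descent step now yields $1\le2C^2L/M+1/2+o(1)$, a contradiction.

**Remark 2.** The square-root bound of [10, Remark 7] follows as it does there. Let $d$ be the left-hand side of (3), and put $b=M\|Q(F(x)-F(\bar x))\|$ and $c=M\|P(F(x)-F(\bar x))\|$. Since $d\le\|x-\bar x\|$, estimate (3) implies $d^2\le bd+c$, and so $d\le b+\sqrt c$.

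## 3. The error bound on the whole space without the Lipschitz hypothesis

Hypothesis (H4) served only to compare the derivative at $z_n$, which may lie outside $K$, with the derivative at $x_n\in K$. If $K=X$, we can work at $z_n$ throughout. Note that Definition 1, like the definition in [10], does not require $B(\cdot)$ to be continuous.

**Theorem 3.** *Let (H1)–(H3) hold, let $PF'$ be B-differentiable at $\bar x$ with respect to $X$, and assume (2) with $K=X$. Then there are a neighborhood $U\subset V$ of $\bar x$ and a number $M>0$ such that (3) holds on $U\setminus\{\bar x\}$.*

*Proof.* Suppose not, and construct $x_n$, $t_n$, $G_n$, $z_n$ and $y_n$ as before. Neither this construction nor (4) and (6) use (H4). We have $z_n\notin D$, and
$$
0<\|y_n\|\le\|G_n(x_n)\|<t_n/n^2,\qquad \lambda_n:=\|z_n\|/t_n\to1 .
$$
Put $k_n=z_n/\|z_n\|$. By (H2) and (1),
$$
\sup_{0\le s\le1}\|G_n'(sz_n)-A-s\lambda_nB(k_n)\|\to0 . \tag{8}
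$$
The mean value inequality along the segment $[0,z_n]$ gives
$$
Ak_n+\tfrac12\lambda_nB(k_n)k_n=y_n/\|z_n\|+o(1)\to0 .
$$
Applying $Q$ and $P$, we find that $k_n\in K_2^\nu$ for large $n$.

Let $\Lambda_n=A+\lambda_nB(k_n)=(Q+\lambda_nP)\Psi_2(k_n)$. The operators $(Q+\lambda_nP)^{-1}=Q+\lambda_n^{-1}P$ converge to $I$ in norm. Hence, for large $n$, the equation $\Lambda_nv=-y_n/\|y_n\|$ has a solution with $\|v\|\le2C$. Computation (7), with $\Lambda_n$ and $2C$ in place of $\Psi_2(h_n)$ and $C$, gives
$$
1\le2C\big(\|G_n'(z_n)-\Lambda_n\|+1/n\big).
$$
This contradicts (8). ∎

The following mapping is covered by Theorem 3 but not by Theorem 2.

**Example 1.** On the Euclidean plane, let $\bar x=0$ and
$$
F(a,b)=3ab+b^2\sin(a/b)\quad(b\ne0),\qquad F(a,0)=0 .
$$
This function is Fréchet differentiable everywhere. We have $F'(a,0)=(0,3a)$ and, for $b\neq0$,
$$
F'(a,b)=\big(3b+b\cos(a/b),\ \ 3a-a\cos(a/b)+2b\sin(a/b)\big).
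$$
The derivative is positively homogeneous, and $\|F'(x)\|=O(\|x\|)$. Thus (H1)–(H3) hold with $P=I$, condition (1) holds with zero remainder, and $\Psi_2(h)=F'(h)$.

The inequalities $|\partial_aF|\ge2|b|$ and $|\partial_bF|\ge2|a|-2|b|$ keep $\|F'(h)\|$ away from zero on the unit circle. So (2) holds with $K=\mathbb R^2$, and Theorem 3 applies.

On the other hand, at every zero $x=(a,0)$ of $F$ with $a\ne0$,
$$
\limsup_{z\to x}\|F'(z)-F'(x)\|=\|x\| .
$$
Hence (H4) fails in every neighborhood of the origin. The two-point estimate of [10, Lemma 2] fails as well. Indeed, for small $a\neq 0$ it would give $\|F'(z)-F'(x)\|\le\frac12\|x\|$ for all $z$ near $x$.
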